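\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Almost sure fluctuations for Wigner matrices]{Almost sure fluctuations of eigenvalues\\ of Wigner matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small {\bf Abstract:}
We consider the upper left corners of an infinite real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) Wigner matrix whose entries have bounded moments of some order larger than four. We prove a law of the logarithm, with exact constants, for the $i$th largest eigenvalue along every nondecreasing sequence of indices with $\sqrt{\log n}\ll i\le n/2$, and the corresponding law for the eigenvalue counting function. We also find the exact almost sure rate in Wigner's theorem: the limit points of $n/\log n$ times the Kolmogorov distance to the semicircle law fill the interval $[\sqrt2/(\pi\sqrt\beta),\,2/(\pi\sqrt\beta)]$. The proofs approximate the counting function by a martingale with bounded increments. They use neither moment matching nor results on the Gaussian ensembles.}
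\end{quote}

\section{Introduction}

Recently the almost sure behaviour of the largest eigenvalue of a growing Wigner matrix has been determined. Kalai \cite{Kalai} had asked what replaces the law of the iterated logarithm in this setting. The answer, a {\it law of fractional logarithm}, was obtained for the Gaussian Unitary Ensemble (GUE) in \cite{PZ} and \cite{BBBK} and for Wigner matrices in \cite{BCEHK}; see \cite{BaoXu} for $\beta$ corner processes. The present paper treats Kalai's question for eigenvalues further inside the spectrum, and for the empirical distribution as a whole.

Let $(Z_{jl})_{j,l\ge1}$ be an infinite array with $Z_{lj}=\overline{Z_{jl}}$. The entries on and above the diagonal are independent and centred, and $\E|Z_{jl}|^2=1$ for $j<l$. Either all entries are real ($\beta=1$), or $\E Z_{jl}^2=0$ for $j<l$ ($\beta=2$). The entries need not be identically distributed. Throughout the paper we assume
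\begin{equation}\tag{M}\label{M}
\sup_{j,l}\E|Z_{jl}|^{2q}<\infty\quad\text{for some }q\in(2,3].
\end{equation}
The {\it Wigner matrices} $M_n=(Z_{jl})_{1\le j,l\le n}$ are thus nested. We put $W_n=M_n/\sqrt n$ and list the eigenvalues in decreasing order, $\lambda_1(W_n)\ge\dots\ge\lambda_n(W_n)$. The {\it eigenvalue counting function} $\cN_I(W_n)$ is the number of eigenvalues in the interval $I$. Let $\varrho$ denote the semicircle law and also its density $\frac1{2\pi}\sqrt{(4-y^2)_+}$, and let
$$
h_n(y):=\cN_{[y,\infty)}(W_n)-n\varrho([y,\infty)),\qquad D_n:=\sup_{y\in\R}|h_n(y)|.
$$
Then $D_n/n$ is the Kolmogorov distance between the empirical spectral distribution and $\varrho$. By Wigner's theorem it tends to zero almost surely. The {\it classical location} $\gamma_{n,i}$ of the $i$th eigenvalue is defined by $n\varrho([\gamma_{n,i},2])=i$.

For $i\to\infty$, $i\le n/2$, the standardized eigenvalue is
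\begin{equation}\label{standard}
X_{n,i}:=\frac{n\varrho(\gamma_{n,i})\bigl(\lambda_i(W_n)-\gamma_{n,i}\bigr)}{\sqrt{(\log i)/(\beta\pi^2)}}.
\end{equation}
Gaussian fluctuations on this scale were found by Gustavsson \cite{Gus} for the GUE, and extended to classes of Wigner matrices in \cite{ORourke,BourgadeMody,LandonSosoe,Bourgade}. D\"oring and Eichelsbacher proved moderate deviation principles in the bulk \cite{DE1} and near the edge \cite{DE2}. These cover $o(\sqrt{\log i})$ standard deviations, for matrices that match a Gaussian ensemble to fourth order.

For sums of independent variables, moderate deviations lead to the law of the iterated logarithm. Here they do not reach far enough. An eigenvalue decorrelates so quickly as $n$ grows that its record values lie at a distance of order $\sqrt{\log n}$ standard deviations. We show that the right normalization is
\begin{equation}\label{bnm}
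b(n,m):=\frac1\pi\sqrt{\frac{2}{3\beta}\,\log\Bigl(\frac{m}{\sqrt{\log n}}\Bigr)\,\log(nm^2)}.
\end{equation}
If \eqref{M} holds, $i_n\le n/2$ is nondecreasing and $i_n/\sqrt{\log n}\to\infty$, then almost surely, for both signs,
$$
\limsup_{n\to\infty}\ \pm\frac{n\varrho(\gamma_{n,i_n})\bigl(\lambda_{i_n}(W_n)-\gamma_{n,i_n}\bigr)}{b(n,i_n)}=1 .
$$
This is Theorem \ref{local}, and Theorem \ref{global} is the version for the counting function. Under \eqref{M} we also prove, in Theorem \ref{uniform}, that almost surely
$$
\liminf_{n\to\infty}\frac{D_n}{\log n}=\frac{\sqrt2}{\pi\sqrt\beta},\qquad
\limsup_{n\to\infty}\frac{D_n}{\log n}=\frac{2}{\pi\sqrt\beta}.
$$
Sections 2 and 3 contain the martingale approximation behind all three results.

\section{A local semicircle law along the corners}

Local semicircle laws are usually proved for one matrix at a time, as in \cite{EYY}. For matrices that evolve in continuous time it has proved effective to follow the resolvent along the characteristics of the limiting equation, see \cite{HuangLandon,SoostenWarzel,Bourgade}. We borrow this idea and take the size of the matrix as time. Revealing one row at a time, with increments bounded by interlacing, is classical \cite{BaiSilverstein}. A martingale for the largest eigenvalue of the corners is used in \cite{BCEHK}.

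Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on \eqref{M} and on parameters declared to be fixed. Let $\F_k=\sigma(M_k)$. We write $\E_k$ and $\|\cdot\|_q$ for the expectation and the $L^q$ norm conditionally on $\F_k$. Let $\mathbf x=(Z_{j,k+1})_{j\le k}$ be the next column. For an $\F_k$-measurable $k\times k$ matrix $H$ put $\cQ(H)=\mathbf x^*H\mathbf x-\Tr H$. By \cite[Lemma B.26]{BaiSilverstein},
\begin{equation}\label{quad1}
\|\cQ(H)\|_q\le C(\Tr HH^*)^{1/2}.
\end{equation}
If $H,H'$ are functions of $M_k$, hence symmetric when $\beta=1$, expanding the product gives
\begin{equation}\label{quad2}
\E_k\,\cQ(H)\cQ(H')=\frac2\beta\Tr HH'+O\Bigl(\sum_j|H_{jj}H'_{jj}|\Bigr).
\end{equation}

Our martingale differences $\xi_k$ are $\F_{k+1}$-measurable with $\E_k\xi_k=0$. We call $\sum_k\E_k|\xi_k|^2$ the {\it bracket} of $\sum_k\xi_k$. The following lemma holds for any filtration.

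\begin{lemma}\label{mart}
Fix $C_0$. Let $T\ge2$, and let $\xi_k$ be finitely many real martingale differences with $|\xi_k|\le C_0$ and $\sum_k\E_k|\xi_k|^q\le C_0T^{1-q/2}$.

{\rm(a)} If the bracket is at most $V$, then for $x>0$ and $0\le u\le c\log T$,
$$
\P\Bigl(\max_n\Bigl|\sum_{k<n}\xi_k\Bigr|\ge x\Bigr)\le Ce^{-ux+u^2V/2}.
$$

{\rm(b)} Consider a sequence of such martingales with brackets $(1+o(1))V$, where $V$ and the bound on the error are deterministic. If $x>0$, $x^2/V\to\infty$ and $x/V=o(\log T)$, then
$$
\P\Bigl(\sum_k\xi_k\ge x\Bigr)=\exp\Bigl(-(1+o(1))\frac{x^2}{2V}\Bigr).
$$
\end{lemma}

\begin{proof}
By Taylor's formula and $(\E_k\xi_k^2)^2\le C\E_k|\xi_k|^q$,
$$
\log\E_ke^{u\xi_k}=\tfrac{u^2}2\E_k\xi_k^2+O\bigl(e^{C|u|}\E_k|\xi_k|^q\bigr).
$$
For $|u|\le c\log T$ the errors add up to $O(1)$. The products $\prod_{k<n}e^{u\xi_k}/\E_ke^{u\xi_k}$ form a positive martingale of mean one, so Doob's inequality gives (a). In (b) we obtain $\log\E\exp(\frac{ux}V\sum\xi_k)=(\frac{u^2}2+o(1))\frac{x^2}V$ for every fixed $u\in\R$, and the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} applies.
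\end{proof}

Since (b) holds for every such sequence, its error term is uniform over all martingales that obey the same deterministic bounds. In particular, the lemma may be applied conditionally on the past.

We now introduce the characteristics. Let $N$ be an integer and $0<\theta\le3\pi/4$. For $0\le k<N$ put
$$
\zeta=\sqrt Ne^{\mathrm i\theta},\qquad t=N-k,\qquad z_k=\zeta+\frac k\zeta,\qquad \eta_k=\Im z_k=\frac{t\sin\theta}{\sqrt N}.
$$
The letter $t$ will always denote the remaining time $N-k$. The point $z_k$ moves on a straight line, which meets the real axis at time $N$ in $2\sqrt N\cos\theta$. Let $\mu_k$ be the measure of mass $k$ with density $\frac1{2\pi}\sqrt{(4k-\lambda^2)_+}$. The formula for the Stieltjes transform of the semicircle law gives
\begin{equation}\label{semi}
\begin{gathered}
\int\frac{d\mu_k}{z_k-\lambda}=\frac k\zeta,\qquad
\int\frac{d\mu_k}{(z_k-\lambda)^2}=\frac k{\zeta^2-k},\qquad
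\int\frac{d\mu_k}{|z_k-\lambda|^2}=\frac kt,\\
\int\log(z_k-\lambda)\,d\mu_k=k\log\zeta+\frac{k^2}{2\zeta^2}.
\end{gathered}
\end{equation}
We have $|\zeta^2-k|^2=t^2+4Nk\sin^2\theta\asymp(t+N\theta)^2$, and
\begin{equation}\label{tau}
\tau_k:=\frac1t-\Re\frac1{\zeta^2-k}=\frac{2N(N+k)\sin^2\theta}{t\,|\zeta^2-k|^2}\asymp\frac1t\Bigl(\frac{N\theta}{t+N\theta}\Bigr)^2.
\end{equation}
With $G_k=(z_k-M_k)^{-1}$, the quantities to be controlled are
$$
v_k=\bigl((G_k)_{jj}-1/\zeta\bigr)_{j\le k},\qquad \Delta_k=\Tr G_k-\frac k\zeta,\qquad S_k=\eta_k^2|v_k|^2,
$$
where $|\cdot|$ is the Euclidean norm. A bound on $S_k$ will make the last term of \eqref{quad2} negligible. This is why the fourth moments play no role in the results.

Let $A$ be a large constant. We call $(N,\theta_0,\ell,T)$ {\it admissible} if $N,T$ are integers and
$$
0<\theta_0\le3\pi/4,\qquad A\le\ell\le N^{1/4},\qquad A\ell/\theta_0^2\le T\le N\theta_0/10.
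$$
A time $k\le N-T$ is {\it good} if $\eta_k|\Delta_k|\le\ell$ and $S_k\le\ell$ for all $\theta\in[\theta_0/2,\theta_0]$. The time $0$ is good. Let $\sigma$ be the first time $k\le N-T$ that is not good, and $\sigma=\infty$ if there is none.

\begin{theorem}\label{locallaw}
Assume \eqref{M}. If $A$ is large enough, then for all admissible parameters
$$
\P(\sigma<\infty)\le N^C\exp\bigl(-c\,\ell\min(\ell,\log T)\bigr).
$$
\end{theorem}

Until the end of its proof, constants do not depend on $A$. We first study a single step. Let $k<N-T$ be good, let $\theta\in[\theta_0/2,\theta_0]$, and put $\delta_k=\sqrt{\ell/(t\theta^2)}$. Then
\begin{equation}\label{delta}
\delta_k\le\frac2{\sqrt A},\qquad \frac{\ell}{N\eta_k^2}\asymp\frac{\delta_k^2}t,\qquad
\sum_{k<N-T}\frac{\delta_k}t\le\frac C{\sqrt A},\qquad \sum_{k<N-T}\frac{\sqrt{\delta_k}}t\le C.
\end{equation}
Define
$$
R=(z_{k+1}-M_k)^{-1},\qquad s=z_{k+1}-Z_{k+1,k+1}-\mathbf x^*R\mathbf x,\qquad \hat s=\E_ks=\zeta(1-\eps),
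$$
$$
\eps=\frac{\Tr R}\zeta-\frac{k+1}{\zeta^2},\qquad Q=1-\frac s{\hat s}=\frac{Z_{k+1,k+1}+\cQ(R)}{\hat s}.
$$

\begin{lemma}\label{good}
For large $A$ we have
\begin{gather}
\frac{1+\Tr|R|^2}N=\frac1t+O\Bigl(\frac{\delta_k}t\Bigr),\qquad
\frac{1+\Tr R^2}{\zeta^2}=\frac1{\zeta^2-k}+O\Bigl(\frac{\delta_k}t\Bigr),\label{traces}\\
\eps=\frac{\Delta_k}\zeta+O\Bigl(\frac1t\Bigr),\qquad|\eps|\le\frac{C\ell}{t\theta}\le\frac12,\qquad\|Q\|_q\le\frac C{\sqrt t},\label{eps}\\
\frac1N\Bigl(1+\sum_j|R_{jj}|^2\Bigr)\le C\Bigl(\frac1N+\frac{\delta_k}t\Bigr).\label{diag}
\end{gather}
\end{lemma}

\begin{proof}
Taking imaginary parts in the definition of $\Delta_k$ gives
\begin{equation}\label{ward}
\Tr|G_k|^2=\frac kt-\frac{\Im\Delta_k}{\eta_k}=\frac kt+O\Bigl(\frac{N\delta_k^2}t\Bigr).
\end{equation}
Let $f(z)=\Tr(z-M_k)^{-1}-\int(z-\lambda)^{-1}d\mu_k$. By \eqref{semi} and \eqref{ward}, $|f''|\le CN/(t\eta_k)$ on the disc $|z-z_k|\le\eta_k/2$. As the angle runs through $[\theta_0/2,\theta_0]$, the point $z_k$ describes an arc of diameter at least $c\eta_k$, because $|z_k(\theta)-z_k(\theta')|\ge tN^{-1/2}|e^{\mathrm i\theta}-e^{\mathrm i\theta'}|$. On this arc $|f|\le C\ell/\eta_k$. Comparing $z_k$ with a point of the arc at distance $\delta_k\eta_k$, we find
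$$
\Bigl|\Tr G_k^2-\frac k{\zeta^2-k}\Bigr|=|f'(z_k)|\le\frac{C\ell}{\delta_k\eta_k^2}+\frac{CN\delta_k}t\le\frac{CN\delta_k}t .
$$
This proves \eqref{traces} with $G_k$ in place of $R$. We have $R=G_k-RG_k/\zeta$, so corresponding eigenvalues of $R$ and $G_k$ have ratio $1+O(1/(t\theta))=1+O(\delta_k^2)$. Hence \eqref{traces} holds.

Next, $\eps=\Delta_k/\zeta-(1+\Tr RG_k)/\zeta^2$, which gives the bounds on $\eps$. The bound on $Q$ follows from \eqref{quad1}. Finally $(|G_k|^2)_{jj}=|\Im(G_k)_{jj}|/\eta_k$, so that $|R_{jj}|\le C|(G_k)_{jj}|$. Therefore $\sum_j|R_{jj}|^2\le C(1+\ell/\eta_k^2)$, which gives \eqref{diag}.
\end{proof}

Let $p_j=(R\mathbf x)_j(\mathbf x^*R)_j$ and $\hat p_j=\E_kp_j=(R^2)_{jj}$ for $j\le k$, and let $p_{k+1}=\hat p_{k+1}=1$. We extend $v_k$ by a zero coordinate and put
$$
w=\eta_{k+1}(v_{k+1}-v_k),\qquad
\alpha_k=\frac1t\Bigl(\frac{N\theta}{t+N\theta}+\sqrt{\delta_k}+\theta^{q-2}\Bigr)\le\frac Ct .
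$$

\begin{lemma}\label{step}
We have $|w|\le C$ and $\|\,|w|\,\|_q\le Ct^{-1/2}$. If $\chi\in\C^{k+1}$ is $\F_k$-measurable and $\max_j|\chi_j|\le2$, then
$$
\sum_j\chi_jw_j=\xi+\eps\hat\psi+O(\alpha_k),\qquad\text{where }\hat\psi:=\frac{\eta_{k+1}}{\hat s}\sum_j\chi_j\hat p_j=O(\theta),
$$
and $\E_k\xi=0$, $|\xi|\le4$, $\|\xi\|_q\le Ct^{-1/2}$, $\E_k|\xi|^2\le C\alpha_k$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_{k+1}$. By Schur's formula the diagonal of $G_{k+1}$ is the diagonal of $R$, extended by zero, plus $p/s$. Also $R=G_k-R^2/\zeta-R^2G_k/\zeta^2$ and $1/\hat s-1/\zeta=\eps/\hat s$. Hence
\begin{equation}\label{w}
w=\eta\Bigl(\frac ps-\frac{\hat p}{\hat s}\Bigr)+\eps\,\eta\frac{\hat p}{\hat s}+w',\qquad\sum_j|w'_j|\le\frac{C\eta}N\Tr|R|^3.
\end{equation}
Since $R$ is normal and $\Im s=\eta(1+|R\mathbf x|^2)$, we have
\begin{equation}\label{bounded}
\eta\sum_j|p_j/s|\le1,\qquad \eta\sum_j|\hat p_j/\hat s|\le\frac{C\eta}{\sqrt N}(1+\Tr|R|^2)\le C\theta .
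\end{equation}
By \eqref{traces},
$$
\kappa^2:=\frac{\eta^2}N\Tr|R|^4=\frac1{2N}\bigl(\Tr|R|^2-\Re\Tr R^2\bigr)=\frac{k\tau_k}{2N}+O\Bigl(\frac{\delta_k}t\Bigr).
$$
So \eqref{tau} gives $\kappa\le Ct^{-1/2}$ and $\kappa t^{-1/2}\le C\alpha_k$. By the Cauchy--Schwarz inequality, $\sum_j|w_j'|\le C\kappa t^{-1/2}\le C\alpha_k$. In particular $|w|\le C$.

The first term of \eqref{w} equals $\eta(p-\hat p)/\hat s+Q\,\eta p/s$. By \eqref{quad1}, $\|p_j-\hat p_j\|_q\le C(|R|^2)_{jj}$ for $j\le k$. Minkowski's inequality in $L^{q/2}$ and \eqref{bounded} show that this term has $L^q$ norm at most $C\kappa+\|Q\|_q$. The second term has norm at most $C\kappa+C|\eps|\eta/\sqrt N\le C\kappa+C\ell/N$. This proves $\|\,|w|\,\|_q\le Ct^{-1/2}$.

Let $\psi=\eta\sum\chi_jp_j/s$ and $\psi_0=\eta\sum\chi_jp_j/\hat s$. Then $|\psi|\le2$, $\E_k\psi_0=\hat\psi$, and
$$
\psi=\psi_0+\psi Q=\psi_0+\psi_0Q+\psi Q^2.
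$$
The matrix $R\operatorname{diag}(\chi_1,\dots,\chi_k)R$ has squared Hilbert--Schmidt norm at most $4\Tr|R|^4$. Thus $\|\psi_0-\hat\psi\|_q\le C\kappa$ and $\|\psi-\hat\psi\|_q\le Ct^{-1/2}$. As $t\theta^2\ge1$, it follows that $\|\psi\|_q\le C\theta$. Since $\psi$ is bounded and $q/(q-2)\ge q$, H\"older's inequality gives
$$
\E_k|\psi||Q|^2\le C(\E_k|\psi|^q)^{(q-2)/q}\|Q\|_q^2\le C\theta^{q-2}/t.
$$
Moreover $|\E_k\psi_0Q|=|\E_k(\psi_0-\hat\psi)Q|\le C\kappa t^{-1/2}$. Hence $|\E_k\psi-\hat\psi|+\E_k|\psi-\hat\psi|^2\le C\alpha_k$. The claim follows from \eqref{w} with $\xi=\psi-\E_k\psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{locallaw}]
Fix $\theta\in[\theta_0/2,\theta_0]$ and $n\le N-T$, and suppose that $\sigma\ge n$.

{\it The trace.} Take $\chi=(1,\dots,1)$ in Lemma \ref{step}. By \eqref{traces} and \eqref{eps},
$$
\eps\hat\psi=\eta_{k+1}\frac{1+\Tr R^2}{\zeta^2}\Delta_k+O\Bigl(\frac\theta t+\theta|\eps|^2\Bigr)
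=\frac{\eta_{k+1}\Delta_k}{\zeta^2-k-1}+O\Bigl(\alpha_k+\frac{\ell\delta_k}t\Bigr).
$$
Therefore
$$
\Delta_{k+1}=\frac{\zeta^2-k}{\zeta^2-k-1}\Delta_k+\frac1{\eta_{k+1}}\Bigl(\xi_k+O\Bigl(\alpha_k+\frac{\ell\delta_k}t\Bigr)\Bigr),
$$
with $\xi_k$ as in the lemma. Solving the recursion yields
$$
\eta_n\Delta_n=\sum_{k<n}\omega_k\Bigl(\xi_k+O\Bigl(\alpha_k+\frac{\ell\delta_k}t\Bigr)\Bigr),\qquad
\omega_k=\frac{\eta_n(\zeta^2-k-1)}{\eta_{k+1}(\zeta^2-n)}.
$$
The weights satisfy $|\omega_k|\le C$, and $|\omega_k|\le C(N-n)/t$ when $t\le N\theta$. The terms with $t\le N\theta$ thus contribute $O(1)$ to $\sum_{k<n}|\omega_k|\alpha_k$. By \eqref{delta}, the other terms contribute at most $C+C\theta^{q-2}|\log\theta|=O(1)$. So $\eta_n\Delta_n$ is a martingale with bracket $O(1)$, plus an error $O(1+\ell/\sqrt A)$.

{\it The diagonal.} Take $\chi=\eta_{k+1}\overline{v_k}$, whose coordinates are at most $2$ in modulus. Then
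$$
S_{k+1}=(1-1/t)^2S_k+2\Re\sum_j\chi_jw_j+|w|^2.
$$
For $j\le k$ we have $|\hat p_j|\le C|\Im(G_k)_{jj}|/\eta_k\le C(\theta/\sqrt N+|v_{k,j}|)/\eta_k$, and $\chi_{k+1}=0$. Consequently
$$
|\eps\hat\psi|\le\frac{C\ell}{t\theta}\cdot\frac{\theta\sqrt{S_k}+S_k/\eta_k}{\sqrt N}
\le\frac Ct\Bigl(\frac{\ell^{3/2}}{\sqrt N}+\ell\delta_k^2\Bigr)\le\frac Ct\Bigl(1+\frac\ell A\Bigr).
$$
With $\xi$ from Lemma \ref{step}, the differences $\xi_k'=2\Re\xi+|w|^2-\E_k|w|^2$ are bounded and satisfy $\|\xi'_k\|_q\le Ct^{-1/2}$. We obtain
$$
S_n=\sum_{k<n}\Bigl(\frac{N-n}{t-1}\Bigr)^2\Bigl(\xi'_k+O\Bigl(\frac{1+\ell/A}t\Bigr)\Bigr).
$$
This is a martingale with bracket $O(1)$, plus an error $O(1+\ell/A)$.

{\it Conclusion.} Choose $A$ so large that both errors are at most $\ell/4$. Since $\eta_n\ge cN^{-1/2}$, the quantities $\eta_n\Delta_n$ and $S_n$ are Lipschitz in $\theta$ with a deterministic constant $N^C$. If $\sigma=n$, one of them exceeds $\ell/2$ in modulus at a point of a fixed net of $N^C$ angles. The corresponding martingale, stopped at $\sigma$, then exceeds $\ell/4$ in modulus. Apply Lemma \ref{mart}(a) to its real and imaginary parts, with $u$ a small multiple of $\min(\ell,\log T)$, and sum over $n$ and over the net.
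\end{proof}

From now on $A$ is fixed.

\section{Martingale approximation of the counting function}

Borodin \cite{Borodin} showed that polynomial statistics of the corners of a Wigner matrix with Gaussian fourth moment converge to those of a Gaussian free field, for which $\zeta$ is the conformal coordinate. We need the counting function at single points and on events of polynomially small probability. The next theorem provides this.

To each set of parameters in use we attach an independent sequence of fair signs, and we add the $k$th sign to $\F_{k+1}$. For admissible $(N,\theta,\ell,T)$ put
$$
e_k=\frac{\delta_k}t+t^{-q/2}+\frac1N,\qquad\text{so that}\qquad\sum_{k<N-T}e_k\le C.
$$

\begin{theorem}\label{approx}
Assume \eqref{M}. For every admissible $(N,\theta,\ell,T)$ there is a real martingale $Y_n=\sum_{k<n}\xi_k$, $0\le n\le N-T$, with the following properties.

{\rm(a)} Almost surely $|\xi_k|\le C$, $\|\xi_k\|_q\le Ct^{-1/2}$ and $\E_k\xi_k^2=\tau_k/\beta+O(e_k)$. Moreover
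\begin{equation}\label{bracket}
\sum_{k<n}\E_k\xi_k^2=\frac1\beta\log\Bigl(1+\frac{N\theta}{N-n}\Bigr)+O(1).
\end{equation}

{\rm(b)} Outside an event of probability at most $N^C\exp(-c\,\ell\min(\ell,\log T))$, for all $n$ with $N-2T\le n\le N-T$ and all $y\in\R$,
$$
|\pi h_n(y)-Y_n|\le CT\theta^2\Bigl(1+\frac{N|y-2\cos\theta|}{T\theta}\Bigr)^2.
$$

{\rm(c)} Let $\xi'_k$ and $e_k'$ belong to another admissible $(N',\theta',\ell,T)$. If $\theta,\theta'\in[\pi/4,\pi/2]$ and $N\le N'\le3N$, then for $k<N-T$
$$
|\E_k\xi_k\xi'_k|\le\frac C{|N-N'|+N|\theta-\theta'|}+C(e_k+e'_k).
$$
\end{theorem}

\begin{proof}
We use the notation of Section 2 with $\theta_0=\theta$. For $k<\sigma$ put
$$
\xi_k=\arg(1-Q)-\E_k\arg(1-Q),
$$
with the principal argument. For $k\ge\sigma$ let $\xi_k$ be the $k$th sign times $\sqrt{\tau_k/\beta}$. For such $k$ the bounds on $\xi_k$ in (a) are clear, and the left side of (c) vanishes.

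(a) Let $k<\sigma$. For all $Q,Q'\ne1$ we have $|\arg(1-Q)|\le C\min(1,|Q|)$ and
\begin{equation}\label{arg}
\begin{aligned}
\arg(1-Q)&=-\Im Q-\tfrac12\Im(Q^2)+O(|Q|^q),\\
\arg(1-Q)\arg(1-Q')&=\Im Q\,\Im Q'+O(|Q|^q+|Q'|^q).
\end{aligned}
\end{equation}
Indeed, this is Taylor's formula if the moduli are at most $1/2$, and otherwise the error terms dominate all others. By \eqref{quad2} and Lemma \ref{good},
\begin{equation}\label{Q2}
\E_k|Q|^2=\frac2{\beta t}+O(e_k),\qquad\E_kQ^2=\frac2{\beta(\zeta^2-k)}+O(e_k).
\end{equation}
In particular $\E_k\arg(1-Q)=O(1/t)$. Since $2(\Im Q)^2=|Q|^2-\Re(Q^2)$, we get $\E_k\xi_k^2=\tau_k/\beta+O(e_k)$. The function $k\mapsto\log(|\zeta^2-k|/(N-k))$ vanishes at $0$, has derivative $\tau_k$, and has second derivative $O(t^{-2})$. This gives \eqref{bracket}.

(b) By Theorem \ref{locallaw} we may assume that $\sigma=\infty$. Let
$$
\Phi_k=\sum_{j\le k}\arg\bigl(z_k-\lambda_j(M_k)\bigr)-\int\arg(z_k-\lambda)\,d\mu_k .
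$$
Moving from $z_k$ to $z_{k+1}$ changes the sum by $-\Im\Tr\log(1-R/\zeta)$. Adding the new row then changes it by $\arg s$, because $s=\det(z_{k+1}-M_{k+1})/\det(z_{k+1}-M_k)$ and the change lies in $(0,\pi)$ by interlacing. Since $s$, $\hat s$ and $\zeta$ lie in the upper half-plane, $\arg s=\theta+\arg(1-\eps)+\arg(1-Q)$. With \eqref{semi} this gives
$$
\Phi_{k+1}-\Phi_k=\arg(1-Q)+\Im\Bigl(\log(1-\eps)+\eps+\frac{1+\Tr R^2}{2\zeta^2}\Bigr)+O\Bigl(\frac{\Tr|R|^3}{N^{3/2}}\Bigr).
$$
By \eqref{arg}, \eqref{Q2} and Lemma \ref{good},
$$
|\Phi_{k+1}-\Phi_k-\xi_k|\le C\Bigl(\Bigl|\Im\frac1{\zeta^2-k}\Bigr|+|\eps|^2+e_k\Bigr)
\le C\Bigl(\frac{N\theta}{(t+N\theta)^2}+\frac{\ell^2}{t^2\theta^2}+e_k\Bigr).
$$
Summing over $k$, we obtain $|\Phi_n-Y_n|\le C\ell$ for $n\le N-T$.

It remains to pass to the real axis. For real $y',\lambda$ and $\Im z>0$,
$$
\Bigl|\pi1_{\{\lambda\ge y'\}}-\arg(z-\lambda)-\Im\frac{y'-z}{z-\lambda}\Bigr|\le C\Bigl|\frac{y'-z}{z-\lambda}\Bigr|^2 .
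$$
This is again Taylor's formula if the last modulus is at most $1/2$, and it is trivial otherwise. Take $y'=\sqrt n\,y$ and $z=z_n$, and integrate against $\sum_j\delta_{\lambda_j(M_n)}-\mu_n$. By \eqref{ward}, which holds at every good time,
$$
|\pi h_n(y)-\Phi_n|\le\ell\,\frac{|y'-z_n|}{\eta_n}+CT\theta^2\,\frac{|y'-z_n|^2}{\eta_n^2}.
$$
Now $|\Re z_n-2\sqrt n\cos\theta|\le(\sqrt N-\sqrt n)^2/\sqrt N\le C\eta_n$, because $N-n\le N\theta$. Hence $|y'-z_n|\le C\eta_n+\sqrt N|y-2\cos\theta|$. Since $\eta_n\asymp T\theta/\sqrt N$ and $\ell\le T\theta^2$, (b) follows.

(c) We may assume that $k$ precedes both stopping times. Let $z=z_{k+1}$ and $z'=z'_{k+1}$. Since $\Re(\zeta\zeta')\le0$,
$$
|z-\overline{z'}|\ge|z-z'|=|\zeta-\zeta'|\,\Bigl|1-\frac{k+1}{\zeta\zeta'}\Bigr|\ge|\zeta-\zeta'|\ge c\,\frac{|N-N'|+N|\theta-\theta'|}{\sqrt N}.
$$
By \eqref{eps}, $\Tr R$ and $\Tr R'$ are $O(\sqrt N)$. The resolvent identity therefore bounds $|\Tr RR'|$ and $|\Tr RR'^*|$ by $C\sqrt N/|z-z'|$. By \eqref{quad2} and \eqref{diag}, both $\E_kQQ'$ and $\E_kQ\overline{Q'}$ satisfy the asserted bound. By \eqref{arg}, so does $\E_k\xi_k\xi_k'$.
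\end{proof}

\section{A global law of the logarithm from the edge to the bulk}

Following \cite{DE2}, we call statements on the counting function global and statements on single eigenvalues local. Recall the normalization \eqref{bnm}.

\begin{theorem}\label{global}
Assume \eqref{M}. Let $y_n\in[0,2)$ be such that $m_n=n\varrho([y_n,2])$ is nondecreasing and $m_n/\sqrt{\log n}\to\infty$. Then almost surely
$$
\limsup_{n\to\infty}\frac{\cN_{[y_n,\infty)}(W_n)-m_n}{b(n,m_n)}=1,\qquad
\liminf_{n\to\infty}\frac{\cN_{[y_n,\infty)}(W_n)-m_n}{b(n,m_n)}=-1.
$$
\end{theorem}

For example, for a growing symmetric matrix of fair signs, the number of nonnegative eigenvalues minus $n/2$ has upper and lower envelopes $\pm\frac{\sqrt2}\pi\log n$. If $m_n=n^\alpha$ with $0<\alpha<1$, then $b(n,m_n)\sim\frac1\pi\sqrt{2\alpha(1+2\alpha)/(3\beta)}\,\log n$.

The theorem follows from a statement on blocks. Let $N\to\infty$, and let $m=m(N)$ satisfy $m/\sqrt{\log N}\to\infty$. Let $I\subset[N,2N)$ be an interval of integers. Let $y_n$, $n\in I$, be such that $m_n=n\varrho([y_n,2])$ is nondecreasing on $I$ and $m/2\le m_n\le\min(3m,2n/3)$. Put
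$$
L=\log\frac m{\sqrt{\log N}},\qquad\Lambda=\frac13\log(Nm^2),\qquad K=\sqrt{\frac{2L\Lambda}\beta}=\pi b(N,m).
$$
Then $L\to\infty$, $\Lambda\asymp\log N$, and $L\le\Lambda$ for large $N$.

\begin{proposition}\label{block}
Fix $a>0$. For large $N$ the following hold, with $c>0$ depending on $a$.

{\rm(a)} If $a>1$, then $\P(\max_{n\in I}\pi|h_n(y_n)|\ge aK)\le N^{-c}$.

{\rm(b)} If $a<1$ and $|I|\ge N/\log^2N$, then $\P(\max_{n\in I}\pm\pi h_n(y_n)\le aK)\le N^{-c}$ for either sign.
\end{proposition}

\begin{proof}
Write $y_n=2\cos\theta_n$. Then $\theta_n\le3\pi/4$ and $\theta_n\asymp\vartheta:=(m/N)^{1/3}$. With a large constant $C_1$ put
$$
\ell=\sqrt{\frac{L\log N}{\log L}},\qquad T=\lceil C_1\ell/\vartheta^2\rceil .
$$
Then
\begin{equation}\label{scales}
T\vartheta^2=o(K),\qquad N\vartheta/T=e^{(1+o(1))L},\qquad N/T=e^{(1+o(1))\Lambda}.
\end{equation}
So $(n+T,\theta_n,\ell,T)$ is admissible for every $n\in I$. Let $Y^n$ be its martingale. We claim that
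\begin{equation}\label{check}
\ell\min(\ell,\log T)/\log N\to\infty,\qquad K/L=o(\log T).
\end{equation}
If $m\le\sqrt N$, then $T\ge N^{1/3}$, $\ell^2/\log N\to\infty$ and $K/L=O(\sqrt{\log N})$. If $m>\sqrt N$, then $\ell\asymp\log N/\sqrt{\log\log N}$, $\log T\ge c\log\log N$ and $K/L=O(1)$. This proves \eqref{check}. Its first part shows that the exceptional events in Theorem \ref{approx}(b) have probability smaller than any power of $N$, so we may discard them all. Its second part allows us to use Lemma \ref{mart} with $x\asymp K$, $V\asymp L$ and $u=x/V$.

(a) Split $I$ into intervals on which $n$ varies by at most $T$ and $m_n$ by at most $\ell$. As $m_n$ is monotone, $N/T+3m/\ell+2\le e^\Lambda$ intervals suffice. Let $n'$ be the last point of one of them. For $n$ in this interval,
$$
|y_n-y_{n'}|\le\frac C\vartheta\Bigl|\frac{m_n}n-\frac{m_{n'}}{n'}\Bigr|\le\frac C\vartheta\Bigl(\frac\ell N+\frac{mT}{N^2}\Bigr)\le\frac{CT\vartheta}N .
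$$
Theorem \ref{approx}(b) therefore gives $\pi h_n(y_n)=Y^{n'}_n+o(K)$ on the whole interval. The bracket of $Y^{n'}$ is $(1+o(1))L/\beta$. By Lemma \ref{mart}(a), each interval contributes a probability of at most $e^{-(a^2-o(1))\Lambda}$, and (a) follows.

(b) We use a second moment argument over finitely many scales, in the form introduced by Kistler \cite{Kistler}. The two signs are treated in the same way, so we take the plus sign. Fix an integer $r\ge3$ and put
$$
B=\lfloor e^{L/r}\rfloor,\qquad g=B^{r-2},\qquad p=e^{-a^2\Lambda/r}.
$$
Decompose
\begin{equation}\label{levels}
Y^n_n=U^n_1+\dots+U^n_{r-2}+U^n_* .
\end{equation}
Here the {\it level} $U^n_s$ collects the steps $k$ whose remaining time $t=n+T-k$ lies in $(TB^{s-1},TB^s]$, and $U^n_*$ collects those with $t>Tg$. By \eqref{bracket} and \eqref{scales}, each level has bracket $(1+o(1))L/(\beta r)$, and $U_*^n$ has bracket $(2+o(1))L/(\beta r)$. Lemma \ref{mart} gives
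\begin{equation}\label{top}
\P\bigl(|U_*^n|\ge2K/\sqrt r\bigr)\le e^{-(2-o(1))\Lambda}.
\end{equation}
It also shows that, given the past before the level, the event $U_s^n\ge aK/r$ has probability $p\,e^{o(\Lambda)}$. Let $E_n\in\F_n$ be the event that $U^n_s\ge aK/r$ for all $1\le s\le r-2$.

A {\it group} is a set of $g$ points $n_0,n_0+T,\dots,n_0+(g-1)T$ in $I$. We choose groups whose first points are $2Tg$ apart. Their levels then use disjoint, consecutive ranges of steps, and there are $\lfloor|I|/(2Tg)\rfloor=e^{(1+o(1))\Lambda}/g$ of them. Fix a group, and let $\P'$ and $\E'$ be conditional on the past before its range. Successive conditioning gives $\P'(E_n)=p^{r-2}e^{o(\Lambda)}$.

Let $n<n'$ be points of the group with $TB^s\le n'-n<TB^{s+1}$, so that $0\le s\le r-3$. The levels $U^{n'}_1,\dots,U^{n'}_s$ use only steps after time $n$, when $E_n$ is already decided. Hence
\begin{equation}\label{pair}
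\P'(E_n\cap E_{n'})\le p^{r-2+s}e^{o(\Lambda)}.
\end{equation}
Each point has at most $2B^{s+1}\le2e^{(s+1)\Lambda/r}$ partners with a given $s$, and $e^{\Lambda/r}p\ge1$. The number $J$ of points $n$ of the group for which $E_n$ occurs therefore satisfies
$$
\E'J=g\,p^{r-2}e^{o(\Lambda)},\qquad \E'J^2\le g\,p^{2r-5}e^{(r-2)\Lambda/r+o(\Lambda)}.
$$
By the Cauchy--Schwarz inequality,
\begin{equation}\label{success}
\P'(J>0)\ge g\,p\,e^{-(r-2)\Lambda/r-o(\Lambda)}.
\end{equation}
This bound is uniform in the past. Multiplied by the number of groups, it is at least $e^{\Lambda/r}$. So the probability that $J=0$ in every group is at most $\exp(-e^{\Lambda/r})$.

The groups contain at most $e^\Lambda$ points in all. By \eqref{top} and Theorem \ref{approx}(b), with probability at least $1-N^{-c}$ some $n\in I$ has
$$
\pi h_n(y_n)\ge\Bigl(a\,\frac{r-2}r-\frac2{\sqrt r}-o(1)\Bigr)K .
$$
Since $a<1$ and $r$ were arbitrary, (b) follows.
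\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
Let $N$ run through the powers of two. Split $[N,2N)$ into $O(\log N)$ intervals $I$, on each of which $m\le m_n<2m$ for some $m$. Then $\pi b(n,m_n)/K\to1$ uniformly. Proposition \ref{block} holds for any choice of one interval for each $N$, and hence uniformly over the intervals. Apply part (a) to all of them and part (b) to the longest one. The probabilities are summable over $N$, so the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{remark}
The two logarithms in \eqref{bnm} have different origins. The second counts the $(Nm^2)^{1/3+o(1)}$ intervals used in part (a). The first is a variance: for $n\in I$ and $x\asymp K$, Theorem \ref{approx} and Lemma \ref{mart}(b) give
$$
\P\bigl(\pm h_n(y_n)\ge x\bigr)=\exp\Bigl(-(1+o(1))\frac{\beta\pi^2x^2}{2\log(m/\sqrt{\log N})}\Bigr).
$$
In the moderate deviation principle of \cite{DE2}, which concerns smaller deviations, the logarithm in the denominator is $\log m$.
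\end{remark}

\section{A local law of the logarithm from the edge to the bulk}

As in \cite{Gus,DE2}, we pass to single eigenvalues through the equivalence
$$
\lambda_i(W_n)\ge y\iff\cN_{[y,\infty)}(W_n)\ge i .
$$
Let $i_n\le n/2$ be nondecreasing with $i_n/\sqrt{\log n}\to\infty$. Form the intervals $I$ of the last proof, with $i_n$ in place of $m_n$. Fix $a>0$, and define $y_n^+$ and $y_n^-$ for $n\in I$ by
$$
n\varrho([y_n^\pm,2])=i_n\mp aK/\pi .
$$
The number $K$ is constant on $I$, and $K/m\asymp\sqrt Le^{-L}\to0$. So Proposition \ref{block} applies to both sequences $y_n^\pm$. For the same reason, $\varrho=(1+o(1))\varrho(\gamma_{n,i_n})$ on $[y_n^-,y_n^+]$, and therefore
$$
n\varrho(\gamma_{n,i_n})(y_n^\pm-\gamma_{n,i_n})=\pm(a+o(1))\,b(n,i_n).
$$
The equivalence above reads
$$
\lambda_{i_n}(W_n)\ge y_n^+\iff\pi h_n(y_n^+)\ge aK,\qquad
\lambda_{i_n}(W_n)<y_n^-\iff\pi h_n(y_n^-)<-aK.
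$$
By Proposition \ref{block} and the Borel--Cantelli lemma, almost surely each of these events occurs finitely often if $a>1$ and infinitely often if $a<1$. We have obtained the following result.

\begin{theorem}\label{local}
Assume \eqref{M}. Let $i_n\le n/2$ be a nondecreasing sequence of integers with $i_n/\sqrt{\log n}\to\infty$. Then almost surely the sequence
$$
\frac{n\varrho(\gamma_{n,i_n})\bigl(\lambda_{i_n}(W_n)-\gamma_{n,i_n}\bigr)}{b(n,i_n)}
$$
has upper limit $1$ and lower limit $-1$.
\end{theorem}

\begin{remark}
If in addition $\log i_n/\log\log n\to\infty$, the standardized eigenvalue \eqref{standard} satisfies
$$
\limsup_{n\to\infty}\frac{\pm X_{n,i_n}}{\sqrt{\frac23\log(n\,i_n^2)}}=1\quad\text{almost surely}.
$$
For $i_n=\lfloor(\log n)^\alpha\rfloor$ with $\alpha>1/2$, the same upper limit equals $\sqrt{1-1/(2\alpha)}$. For such indices, extrapolating the Gaussian tail of \cite{DE2} would give the wrong constant.
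\end{remark}

\section{The almost sure rate in Wigner's theorem}

For independent observations, the almost sure size of the Kolmogorov distance is given by the Chung--Smirnov law of the iterated logarithm. For Wigner matrices, the rigidity estimates of \cite{EYY} give $D_n\le n^{o(1)}$ under subexponential decay of the entries. Bounds by a power of $\log n$ are known under a moment of order larger than four \cite{GNTT}. The size in probability, with its constant, was found for unitary invariant ensembles in \cite{CFLW}. Bourgade, Lopatto and Zeitouni \cite{BLZ} obtained it for Wigner matrices with subexponential decay, the supremum being restricted to the bulk. The next theorem extends that limit to the whole line and to Condition \eqref{M}. It also shows that the convergence is not almost sure: the record values are larger by a factor $\sqrt2$.

\begin{theorem}\label{uniform}
Assume \eqref{M}. Almost surely, the set of limit points of $D_n/\log n$ is
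$$
\Bigl[\frac{\sqrt2}{\pi\sqrt\beta},\ \frac2{\pi\sqrt\beta}\Bigr].
$$
In probability, $D_n/\log n$ converges to the left endpoint.
\end{theorem}

\begin{proof}
By interlacing, passing from $M_n$ to $M_{n+1}$ raises the number of eigenvalues in any half-line by $0$ or $1$. Also, $\mu_{n+1}-\mu_n$ is a probability measure. Hence $|D_{n+1}-D_n|\le1$, and the limit points form an interval. It remains to prove three bounds.

\smallskip
{\it Step 1: upper bounds.} Put $\ell=\log n/\sqrt{\log\log n}$ and $m_*=\lceil\log n/(\log\log n)^{1/4}\rceil$. Let $y=2\cos\theta$ be such that $n\varrho([y,2])$ is an integer in $[m_*,n/2+1]$. With $T=\lceil A\ell/\theta^2\rceil$ we have $T/(n\theta)\le C\ell/m_*\to0$, so $(n+T,\theta,\ell,T)$ is admissible. Moreover $T\theta^2=o(\log n)$ and $\ell\min(\ell,\log T)/\log n\to\infty$. The bracket is at most $\beta^{-1}\log n+O(1)$. For fixed $x>0$, Theorem \ref{approx} and Lemma \ref{mart}(a) give
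$$
\P(\pi|h_n(y)|\ge x\log n)\le n^{-\beta x^2/2+o(1)},
$$
uniformly in these $y$. By monotonicity of the counting function, $\sup_{y\ge0}|h_n(y)|$ exceeds the maximum over these points by at most $m_*$. Negative $y$ are covered by passing to $-M_n$. Thus
$$
\P(\pi D_n\ge x\log n)\le n^{1-\beta x^2/2+o(1)}.
$$
This is summable for $x>2/\sqrt\beta$, which bounds the upper limit. It tends to zero for $x>\sqrt{2/\beta}$. This gives the upper bound in probability and, along a subsequence, the upper bound for the lower limit.

\smallskip
{\it Step 2: the upper limit is attained.} We repeat the proof of Proposition \ref{block}(b) with two-dimensional groups. Take $I=[N,2N)$ and
$$
L=\log N,\quad\Lambda=2\log N,\quad K=\sqrt{\frac{2L\Lambda}\beta}=\frac{2\log N}{\sqrt\beta},\quad\ell=\frac{\log N}{\sqrt{\log\log N}},\quad T=\lceil2A\ell\rceil .
$$
Define $B,g,p$ as before. A group now consists of the $g^2$ points
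$$
(n,\theta)=\bigl(n_0+jT,\ \pi/4+j'T/N\bigr),\qquad0\le j,j'<g .
$$
Each point carries the martingale of $(n+T,\theta,\ell,T)$, its decomposition \eqref{levels}, and the event that all its levels are at least $aK/r$. The brackets of the levels, the probability of this event and the bound \eqref{top} are as before.

Consider two points whose labels $(j,j')$ have supremum distance in $[B^s,B^{s+1})$. Denote their levels by $U$ and $U'$. If both events occur, then
$$
U_1+\dots+U_{r-2}+U_1'+\dots+U_s'\ge(r-2+s)\,aK/r .
$$
The primed levels in this sum involve at most $TB^s$ steps. By Theorem \ref{approx}(c), the covariance in each step is $O(1/(TB^s)+e_k+e_k')$. The cross terms therefore add up to $O(1)$, and the sum has bracket $(r-2+s+o(1))L/(\beta r)$. Lemma \ref{mart}(a) now gives \eqref{pair}.

Each point has at most $CB^{2(s+1)}\le Ce^{(s+1)\Lambda/r}$ partners with a given $s$. So \eqref{success} holds with $g^2$ in place of $g$, that is, $\P'(J>0)\ge N^{-2a^2/r-o(1)}$. There are $\lfloor N/(2Tg)\rfloor=N^{2/r-o(1)}$ groups with disjoint ranges of steps, and they contain at most $N^2=e^\Lambda$ points. We conclude as before that, for each $a<1$,
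$$
\P\Bigl(\max_{N\le n<2N}\pi D_n\le aK\Bigr)\le N^{-c}.
$$
The Borel--Cantelli lemma along the powers of two gives $\limsup\pi D_n/\log n\ge2/\sqrt\beta$.

\smallskip
{\it Step 3: a lower bound for every $n$.} It remains to show that
\begin{equation}\label{left}
\P(\pi D_n\le x\log n)=O(n^{-2})\qquad\text{for every fixed }0<x<\sqrt{2/\beta}.
\end{equation}
We compare with a branching random walk. The comparison combines Lindeberg's exchange, as in \cite{Chatterjee}, with the monotonicity behind Slepian's inequality \cite{Slepian}.

Fix $a<1$ and $r\ge3$ such that $x':=x+5/\sqrt r$ is smaller than $x'':=a\frac{r-2}r\sqrt{2/\beta}$. Let $\ell$ be as in Step 1, $T=\lceil2A\ell\rceil$, $N=n+T$ and $B=\lfloor n^{1/r}\rfloor$. For each word $j=(j_1,\dots,j_{r-2})$ with integer digits $0\le j_s<B/2$, let $\xi^j_k$ be the martingale differences of $(N,\theta_j,\ell,T)$, where
$$
\theta_j=\frac\pi4+\frac TN\sum_{s=1}^{r-2}j_sB^s .
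$$
There are at most $n$ words. Decompose each martingale as in \eqref{levels}, and let $U^j$ be the sum of its $r-2$ levels. The remainder has bracket at most $2\log n/(\beta r)+O(1)$. By Lemma \ref{mart}(a), with probability $1-O(n^{-2})$ all remainders are at most $4\log n/\sqrt r$ in modulus. By Theorem \ref{approx}(b), it is therefore enough to prove
\begin{equation}\label{leftU}
\P\bigl(\max_jU^j\le x'\log n\bigr)=O(n^{-2}).
\end{equation}

Write $j\sim_sj'$ if the two words agree in all digits of index at least $s$. Otherwise $N|\theta_j-\theta_{j'}|\ge TB^s/2$. For these angles $\tau_k=1/t+O(1/N)$. Let $k$ be a step of level $s$. Parts (a) and (c) of Theorem \ref{approx} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cov}
\E_k(\xi_k^j)^2=\frac1{\beta t}+O(\tilde e_k),\qquad
\E_k\xi_k^j\xi_k^{j'}\le\frac{1_{\{j\sim_sj'\}}}{\beta t}+C\tilde e_k .
\end{equation}
Here $\tilde e_k=\sqrt\ell\,t^{-3/2}+t^{-q/2}+1/N+1/(TB^s)$, and the sum of $\tilde e_k$ over all steps of all levels is $O(1)$. For the same step put $\tilde\xi_k^j=\pm(\beta t)^{-1/2}$, with one fair sign for each class of $\sim_s$. These signs are independent of each other, of those at other steps, and of everything else. Let $\tilde U^j=\sum_k\tilde\xi^j_k$.

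Fix $u>0$ and put $F(y)=(\sum_je^{uy_j})^{-1}$. Let $\langle\cdot\rangle$ denote the average over $j$ with weights proportional to $e^{uy_j}$. If the coordinates of $\xi$ are bounded by a constant, then
$$
\frac{F(y+\xi)}{F(y)}=\frac1{\langle e^{u\xi}\rangle}=1-u\langle\xi\rangle-\frac{u^2}2\langle\xi^2\rangle+u^2\langle\xi\rangle^2+O(\langle|\xi|^3\rangle).
$$
The off-diagonal products $\xi^j\xi^{j'}$ appear with positive coefficients. So \eqref{cov} and $\E_k|\xi^j_k|^3\le Ct^{-q/2}$ yield, for every $y$,
$$
\E_kF(y+\xi_k)\le(1+C\tilde e_k)\,\E F(y+\tilde\xi_k).
$$
Apply this with $y=\sum_{k'<k}\xi_{k'}+\sum_{k'>k}\tilde\xi_{k'}$, conditionally on $\F_k$ and on the later signs. Here $k'$ runs over the steps of the $r-2$ levels. Multiplying over $k$, we obtain
$$
\E F(U)\le C\,\E F(\tilde U).
$$

To bound $\max_j\tilde U^j$ from below, choose the digits $j_{r-2},\dots,j_1$ in this order, each time maximizing the sum over the corresponding level. Each choice is among at least $B/2$ independent sums, which are independent of the earlier choices. By Lemma \ref{mart}(b), each sum is at least $a\sqrt{2/\beta}\,(\log n)/r$ with probability $n^{-a^2/r+o(1)}$. Hence $\max_j\tilde U^j\ge x''\log n$ except on an event of probability at most $\exp(-n^c)$. For any word $j$ we have $\E F(\tilde U)^2\le\E e^{-2u\tilde U^j}\le n^C$. By the Cauchy--Schwarz inequality the exceptional event is negligible, and $\E F(\tilde U)\le2n^{-ux''}$. Finally, Markov's inequality gives
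$$
\P\bigl(\max_jU^j\le x'\log n\bigr)\le n^{1+ux'}\,\E F(U)\le Cn^{1-u(x''-x')}.
$$
Taking $u=3/(x''-x')$ proves \eqref{leftU}, and hence \eqref{left}.
\end{proof}

\section{Further indices and further ensembles}

Theorems \ref{global} and \ref{local} apply to the lower half of the spectrum on replacing $M_n$ by $-M_n$. They do not cover indices $i_n=O(\sqrt{\log n})$, and the behaviour does change there. In the range of Theorem \ref{global} we have $b(n,m_n)=o(m_n)$, so $\cN_{[y_n,\infty)}(W_n)/m_n\to1$ almost surely. For the matrices considered in \cite{BCEHK}, on the other hand, $\lambda_1(W_n)\le2-c(\log n)^{1/3}n^{-2/3}$ infinitely often. An interval $[y_n,\infty)$ with $m_n\le c\sqrt{\log n}$, for small $c$, is then empty infinitely often. We have not determined the crossover between the law of fractional logarithm and Theorem \ref{local}.

The exponent in \eqref{M} cannot be lowered below four in Theorem \ref{uniform}. For identically distributed real entries with tail index $\alpha\in(2,4)$, the trace $\Tr(z-W_n)^{-1}$ at fixed nonreal $z$ fluctuates on the scale $n^{1-\alpha/4}$, see \cite{BGM}. Integration by parts bounds its distance from the semicircle value by $\pi D_n/|\Im z|$, so $D_n$ is not of logarithmic order. The borderline case of exactly four moments is not treated here.

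\begin{thebibliography}{99}

\bibitem{BaiSilverstein} Z.~Bai and J.~W. Silverstein, \emph{Spectral analysis of large dimensional random matrices}, second ed., Springer, 2010.

\bibitem{BCEHK} Z.~Bao, G.~Cipolloni, L.~Erd\H{o}s, J.~Henheik, and O.~Kolupaiev, \emph{Law of fractional logarithm for random matrices}, arXiv:2503.18922.

\bibitem{BaoXu} Z.~Bao and R.~Xu, \emph{Secular dynamics and the LFL for $\beta$ corner process}, arXiv:2611.15096.

\bibitem{BBBK} J.~Baslingker, R.~Basu, S.~Bhattacharjee, and M.~Krishnapur, \emph{The Paquette--Zeitouni law of fractional logarithms for the GUE minor process and the Plancherel growth process}, arXiv:2410.11836.

\bibitem{BGM} F.~Benaych-Georges and A.~Maltsev, \emph{Fluctuations of linear statistics of half-heavy-tailed random matrices}, arXiv:1410.5624.

\bibitem{Borodin} A.~Borodin, \emph{CLT for spectra of submatrices of Wigner random matrices}, Mosc. Math. J. \textbf{14} (2014), 29--38.

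\bibitem{Bourgade} P.~Bourgade, \emph{Extreme gaps between eigenvalues of Wigner matrices}, arXiv:1812.10376.

\bibitem{BLZ} P.~Bourgade, P.~Lopatto, and O.~Zeitouni, \emph{Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices}, arXiv:2312.13335.

\bibitem{BourgadeMody} P.~Bourgade and K.~Mody, \emph{Gaussian fluctuations of the determinant of Wigner matrices}, Electron. J. Probab. \textbf{24} (2019).

\bibitem{Chatterjee} S.~Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab. \textbf{34} (2006).

\bibitem{CFLW} T.~Claeys, B.~Fahs, G.~Lambert, and C.~Webb, \emph{How much can the eigenvalues of a random Hermitian matrix fluctuate?}, Duke Math. J. \textbf{170} (2021).

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, second ed., Springer, 1998.

\bibitem{DE1} H.~D\"oring and P.~Eichelsbacher, \emph{Moderate deviations for the eigenvalue counting function of Wigner matrices}, arXiv:1104.0221.

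\bibitem{DE2} H.~D\"oring and P.~Eichelsbacher, \emph{Edge fluctuations of eigenvalues of Wigner matrices}, arXiv:1203.2115.

\bibitem{EYY} L.~Erd\H{o}s, H.-T. Yau, and J.~Yin, \emph{Rigidity of eigenvalues of generalized Wigner matrices}, Adv. Math. \textbf{229} (2012).

\bibitem{GNTT} F.~G\"otze, A.~Naumov, A.~Tikhomirov, and D.~Timushev, \emph{On the local semicircular law for Wigner ensembles}, arXiv:1602.03073.

\bibitem{Gus} J.~Gustavsson, \emph{Gaussian fluctuations of eigenvalues in the GUE}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{41} (2005).

\bibitem{HuangLandon} J.~Huang and B.~Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019).

\bibitem{Kalai} G.~Kalai, \emph{Laws of iterated logarithm for random matrices and random permutation}, MathOverflow question 142371, 2013.

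\bibitem{Kistler} N.~Kistler, \emph{Derrida's random energy models: from spin glasses to the extremes of correlated random fields}, in Lecture Notes in Math. \textbf{2143}, Springer, 2015.

\bibitem{LandonSosoe} B.~Landon and P.~Sosoe, \emph{Applications of mesoscopic CLTs in random matrix theory}, Ann. Appl. Probab. \textbf{30} (2020).

\bibitem{ORourke} S.~O'Rourke, \emph{Gaussian fluctuations of eigenvalues in Wigner random matrices}, J. Stat. Phys. \textbf{138} (2010).

\bibitem{PZ} E.~Paquette and O.~Zeitouni, \emph{Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm}, Ann. Probab. \textbf{45} (2017).

\bibitem{Slepian} D.~Slepian, \emph{The one-sided barrier problem for Gaussian noise}, Bell System Tech. J. \textbf{41} (1962).

\bibitem{SoostenWarzel} P.~von Soosten and S.~Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019).

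\end{thebibliography}

\end{document}
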